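# Generalized Nash Fairness solutions for worst-case instances and a random importance vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Nash Fairness (ρ-NF) solution of a multi-objective minimization problem is a solution from which no move has a negative total of proportional changes, weighted by an importance vector ρ. We ask whether one instance can be difficult for many values of ρ. Fix the number $k$ of objectives, let their values be positive rationals with numerators and denominators at most $U$, and put $L=\log U$. The instance is arbitrary and is accessed through an exact solver for weighted sums. Only ρ is random: it is uniform in a simplex of relative size σ containing a nominal vector. We prove that, in expectation, there are $O((L/\sigma)^{k-1})$ ρ-NF solutions, that $O(L(L/\sigma)^{k-1})$ weighted sums list them all, and that $O(L(L/\sigma)^{(k-1)/2})$ weighted sums minimize the ρ-weighted product of the objectives exactly. For two objectives, the Newton-based algorithms of Nguyen, Baiou, Nguyen and Vo reach the extreme ρ-NF solutions in $O(L^2/\sigma)$ expected iterations. For equal nominal importances, large $U$ and $\sigma\ge U^{-1/10}$, all four bounds are tight, the last three against all randomized weighted-sum algorithms. As a consequence, linear multiplicative programming with a fixed number of positive factors, which is NP-hard, takes expected time polynomial in the input size and $1/\sigma$ when only its exponents are perturbed.

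**KEYWORDS**
Multi-Objective Optimization, Proportional Fairness, Weighted Sum Method, Multiplicative Programming, Smoothed Analysis, Oracle Complexity

## 1 | INTRODUCTION

We consider problems in which $k$ positive objectives are minimized over a finite set, such as the paths of a network or the vertices of a polytope. For $k=2$, Nguyen, Baiou, Nguyen and Vo [18] proposed to select from the Pareto set the ρ-*Nash Fairness* (ρ-NF) solutions, where ρ states the relative importance of the objectives. They proved that a minimizer of the ρ-weighted product is such a solution. They also computed the two extreme ρ-NF solutions by repeatedly solving weighted sums.

Their general bound on the number of iterations is the size of the Pareto set, although their experiments never needed more than 15 iterations. They asked for a better bound, for a proof that ρ-NF solutions are generally few, and for an extension to more objectives. Listing all ρ-NF solutions for two objectives is studied in [17]. Related conditions, and a similar iteration, appear in the fair division of bads [3], [4], [6].

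Some of these tasks are hard in the worst case. Minimizing a product of two positive linear functions under linear constraints is NP-hard [12]. One response is approximation [8], [14]. Another is smoothed analysis [19]. Kelner and Nikolova [10] randomly rotate a low-rank quasi-concave objective over an integral polytope with small coordinates. Brunsch and Röglin [5] perturb the coefficients of linear objectives to bound the Pareto set. These smoothed models change the costs and depend on the linear structure of the problem.

The ρ-NF concept contains a different source of imprecision. Costs may be known exactly, but a decision-maker can hardly state ρ to many digits. We therefore ask: *can one instance be difficult for many values of ρ?*

In this paper, an adversary chooses the instance and a nominal probability vector $\bar\rho$. The importance vector is $\rho=(1-\sigma)\bar\rho+\sigma\xi$, where ξ is a uniformly random probability vector. Let $k$ be fixed, let $U$ bound the numerators and denominators of the objective values, and let $L=\log U$. We obtain the following bounds.

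| Quantity | Expectation on the worst instance |
|---|---|
| Number of ρ-NF solutions | $\Theta\big((L/\sigma)^{k-1}\big)$ |
| Weighted sums to list all ρ-NF solutions | $\Theta\big(L(L/\sigma)^{k-1}\big)$ |
| Weighted sums to minimize the weighted product | $\Theta\big(L(L/\sigma)^{(k-1)/2}\big)$ |
| Weighted sums to find an extreme ρ-NF solution, $k=2$ | $\Theta(L^2/\sigma)$ |

The upper bounds hold for all $\bar\rho$ and $0<\sigma\le1$. The lower bounds hold for $\bar\rho=(1/k,\dots,1/k)$, large $U$ and $\sigma\ge U^{-1/10}$. The solutions are exact for the drawn vector ρ, and need not be solutions for $\bar\rho$.

The bounds do not involve the number of variables and do not require linear objectives. By comparison, the Pareto set can have $\Omega(U^{k-1})$ elements. The last upper bound is attained by the algorithms of [18] without modification, so these algorithms are optimal in this model.

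Several of our tools are classical. Writing a product as a minimum of weighted sums is standard in multiplicative programming [11]. We use Moreau's proximal map [15], Minty's change of variables for monotone maps [1], [13], and shallow ellipsoid cuts [9]. It is known that generic linear perturbations make minima nondegenerate [20], and that the cost of branch and bound depends on the number of nearly optimal cells [7], [16]. Our lower bounds hide a local modification, as in [2]. What we add is a count of these cells, and of nearly stationary cells, that holds for every instance, together with algorithms and instances that match it.

Section 2 introduces the model and counts the ρ-NF solutions. Section 3 presents the algorithms, and Section 4 proves the lower bounds. Bit complexity is treated in the Appendix.

## 2 | GENERALIZED NASH FAIRNESS SOLUTIONS FOR A RANDOM ρ

### 2.1 | Definitions and model

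Fix $k\ge2$ and put $d=k-1$. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $k$. Logarithms are natural and $|\cdot|$ is the Euclidean norm. Let $U\ge3$ be an integer and $L=\log U$.

A vector is *$U$-bounded* if each entry is a quotient of two integers in $\{1,\dots,U\}$. An *instance* is a nonempty set $S$ of $U$-bounded vectors in $\mathbb R^k$, the objective vectors of the feasible solutions.

**Definition 1** Let ρ be a positive probability vector. A point $y\in S$ is a *ρ-NF solution* if
$$\sum_{i=1}^k\rho_i\frac{y'_i}{y_i}\ge1\qquad\forall y'\in S.$$
The set of these points is denoted by $S_\rho$.

For $k=2$ and $y=(P,Q)$, this is the definition of [18] with parameter $\rho_1/\rho_2$. The *$P$-extreme* and *$Q$-extreme* solutions minimize $P$ and $Q$ over $S_\rho$.

An algorithm knows $U$ and ρ. In one *call*, it submits a nonzero real vector $w\ge0$ and receives a minimizer of $w\cdot y$ over $S$, with ties broken arbitrarily. Except in Corollary 13, we count only calls.

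**Definition 2** Given a probability vector $\bar\rho$ and $0<\sigma\le1$, the *random importance vector* is $\rho=(1-\sigma)\bar\rho+\sigma\xi$, with ξ uniform on the probability simplex. The instance does not depend on ξ.

When working in $\mathbb R^d$, we identify a probability vector with its first $d$ entries. Then ρ has density $d!\,\sigma^{-d}$ on a simplex contained in a cube of side σ. Hence
$$\Pr[\rho\in B]=O\big((t/\sigma)^d\big)\quad\text{for every ball $B$ of radius $t$.}\tag{1}$$

We call ρ *generic* if it is positive and $\sum_i\rho_iy'_i/y_i\neq1$ for all distinct $y,y'\in S$. This holds with probability one.

### 2.2 | Characterization by logarithmic weights

For $u\in\mathbb R^d$, put $u_k=0$ and define
$$f_y(u)=\log\sum_{i=1}^ke^{u_i}y_i,\qquad f(u)=\min_{y\in S}f_y(u),\qquad F(u)=f(u)-\rho\cdot u .$$
We say that $y\in S$ is *optimal at $u$* if $f_y(u)=f(u)$. One call finds such a point. The gradient of $f_y$ is the probability vector $s(u,y)$ proportional to $(e^{u_i}y_i)_i$. We also define
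$$r=\Big(\log\frac{\rho_i}{\rho_k}\Big)_{i\le d},\quad z(y)=\Big(\log\frac{y_i}{y_k}\Big)_{i\le d},\quad u_y=r-z(y),\quad \Phi(y)=\sum_{i=1}^k\rho_i\log\frac{y_i}{\rho_i}.$$
Minimizing Φ is the same as minimizing the weighted product $\prod_iy_i^{\rho_i}$.

**Lemma 1**

*(a) Let $y$ be optimal at $u$ and $g=s(u,y)-\rho$. Then $|g|\le2$ and*
$$F(u+h)\le F(u)+g\cdot h+|h|^2/4\qquad\forall h\in\mathbb R^d.\tag{2}$$
*Moreover, $F$ is 2-Lipschitz and $F-|\cdot|^2/4$ is concave.*

*(b) We have $s(u_y,y)=\rho$. A point $y\in S$ belongs to $S_\rho$ if and only if it is optimal at $u_y$.*

*(c) We have $f_y(u)-\rho\cdot u\ge\Phi(y)+|s(u,y)-\rho|^2/2$, and both sides equal $\Phi(y)$ at $u=u_y$.*

**Proof** (a) The second derivative of $f_y$ in direction $h$ is the variance of $(h_1,\dots,h_d,0)$ under $s(u,y)$. It is at most $(\max_ih_i-\min_ih_i)^2/4\le|h|^2/2$. Two probability vectors are at distance at most 2. The claims follow by taking the minimum over $y$.

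(b) The weights at $u_y$ are proportional to $(\rho_i/y_i)_i$.

(c) With $s=s(u,y)$, substitution gives $f_y(u)-\rho\cdot u=\Phi(y)+\sum_i\rho_i\log(\rho_i/s_i)$. Apply Pinsker's inequality. □

By (c), if $y^*$ minimizes Φ over $S$, then $u_{y^*}$ minimizes $F$ and $y^*$ is optimal there. Thus $y^*\in S_\rho$, as in [18]. Note that ρ enters $F$ only through a linear term.

### 2.3 | Number of ρ-NF solutions

For two objectives, an exact identity shows that $S_\rho$ cannot be large for many values of ρ.

**Proposition 2** *Let $k=2$, and let $(P_1,Q_1),\dots,(P_m,Q_m)$ be the vertices of $\operatorname{conv}(S)+\mathbb R^2_+$, in order of increasing $P$. Then*
$$\int_{-\infty}^{\infty}\big(|S_\rho|-1\big)\,dr=\log\frac{P_m}{P_1}+\log\frac{Q_1}{Q_m}.$$

**Proof** A point that is not a vertex is optimal at no more than one $u$, so it can be ignored. Vertex $j$ is optimal for $t_j\le u\le t_{j-1}$, where $+\infty=t_0>t_1>\dots>t_m=-\infty$. With $z_j=\log(P_j/Q_j)$, it belongs to $S_\rho$ exactly when $t_j+z_j\le r\le t_{j-1}+z_j$. For large $T$, the parts of these intervals inside $[-T,T]$ have total length $2T+z_m-z_1$. □

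For general $k$, we count cells of a fixed grid. For δ an integer power of 2, a *δ-cell* is a set $\delta(n+[0,1)^d)$ with $n\in\mathbb Z^d$. Its *children* are the $2^d$ cells of side $\delta/2$ inside it.

Let $Z$ be the set of $z\in\mathbb R^d$ for which $(e^{z_i})_i$ is $U^2$-bounded. Then $z(y)\in Z\subseteq[-2L,2L]^d$ for all $y\in S$. Distinct points of $Z$ differ in some coordinate by at least $\log(1+U^{-4})\ge U^{-4}/2$. Let $\delta_*$ be the largest power of 2 not exceeding $U^{-4}/8$. A $\delta_*$-cell contains at most one point of $r-Z$.

Call ρ *tame* if $\min_i\rho_i\ge U^{-15k}$. Every cell used in our upper bounds lies in $r+[-4L,4L]^d$. For tame ρ, it therefore lies in the fixed box
$$W=[-20kL,20kL]^d .$$
The next lemma allows us to ignore the other values of ρ, since $\sigma^{-1/2}$ is at most each of the claimed bounds.

**Lemma 3** *If $0\le N(\rho)=O(U^{5k})$ for all ρ, then the non-tame vectors contribute $O(\sigma^{-1/2})$ to $\mathbb E N$.*

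**Proof** If $\sigma<U^{-10k}$, then $U^{5k}<\sigma^{-1/2}$. Otherwise, a non-tame ρ has $\min_i\xi_i<U^{-5k}$, an event of probability $O(U^{-5k})$. □

Since $F$ is not differentiable, we measure stationarity by a proximal step. For $c\in\mathbb R^d$, put
$$G_c(u)=F(u)-|u-c|^2 .$$
By Lemma 1(a), $G_c+\frac34|\cdot|^2$ is concave. Hence $G_c$ has a unique maximizer $p(c)$, and its maximum $M(c)$ satisfies
$$G_c(u)\le M(c)-\tfrac34|u-p(c)|^2 .\tag{3}$$
Define the *residual* $\operatorname{res}(c)=|p(c)-c|$.

**Lemma 4** *The map $p$ is $\frac43$-Lipschitz, so $\operatorname{res}$ is 3-Lipschitz. If $y$ is optimal at $u$, then $\operatorname{res}(u)\le2|s(u,y)-\rho|$. In particular, $\operatorname{res}(u_y)=0$ for $y\in S_\rho$.*

**Proof** Apply (3) to $c$ at $p(c')$ and to $c'$ at $p(c)$, and add. This gives
$$\tfrac32|p(c)-p(c')|^2\le2(c-c')\cdot(p(c)-p(c')),$$
which proves the first claim. For $h=p(u)-u$, inequality (2) gives $0\le G_u(u+h)-G_u(u)\le g\cdot h-\frac34|h|^2$. Thus $|h|\le\frac43|g|$. □

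A δ-cell with center $c$ is *critical* if $\operatorname{res}(c)\le6k\delta$. By Lemma 4, the residual anywhere in a δ-cell differs from the residual at its center by at most $2k\delta$.

**Lemma 5** *For every $\delta\le1$, the expected number of critical δ-cells in $W$ is $O((L/\sigma)^d)$.*

**Proof** This number is at most $\delta^{-d}\operatorname{vol}\{c\in W:\operatorname{res}(c)\le8k\delta\}$. Let $p_0(a)$ maximize $f(u)-|u-a|^2$. The map $p_0$ does not depend on ρ, and completing the square shows that $p(c)=p_0(c-\rho/2)$.

For each ρ, substitute $a=c-\rho/2$. By Fubini's theorem, the expected volume is at most
$$\int_{W+[-1,1]^d}\Pr\big[\,|p_0(a)-a-\rho/2|\le8k\delta\,\big]\,da .$$
For fixed $a$, the event confines ρ to a ball of radius $16k\delta$. By (1), the integral is $O(L^d(\delta/\sigma)^d)$. □

**Theorem 6** *For every instance, $\mathbb E|S_\rho|=O((L/\sigma)^{k-1})$.*

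**Proof** Two ρ-NF solutions with the same $u_y$ are proportional and optimal for the same positive weights, so they are equal. The points $u_y$, $y\in S_\rho$, therefore lie in distinct $\delta_*$-cells. These cells are critical by Lemma 4. Since $|S|\le U^{2k}$, Lemmas 3 and 5 apply. □

## 3 | ALGORITHMS FOR FINDING ρ-NF SOLUTIONS

### 3.1 | Finding one solution, and the extreme solutions

We begin with the iteration of [18], written for $k$ objectives.

**Algorithm 1**
**Input:** ρ and a point $y^0\in S$. **Output:** A ρ-NF solution.

For $j=0,1,2,\dots$:
1. Put $u^j=u_{y^j}$ and find a point $y^{j+1}$ that is optimal at $u^j$.
2. If $y^j$ is also optimal at $u^j$, return $y^j$.

For $k=2$, starting from a minimizer of $P$ gives the $P$-extreme solution, and starting from a minimizer of $Q$ gives the $Q$-extreme solution [18, Theorems 9 and 12].

**Theorem 7** *For every instance, Algorithm 1 makes $O(L(L/\sigma)^{k-1})$ calls in expectation. This holds even if the starting point and the tie-breaking are chosen after ρ is known.*

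**Proof** Let $J$ be the last index. For $j<J$, put $g^j=s(u^j,y^{j+1})-\rho$. Lemma 1(c) gives
$$F(u^{j+1})\le\Phi(y^{j+1})\le F(u^j)-|g^j|^2/2 .\tag{4}$$
Also $F(u^j)<\Phi(y^j)$ for $j<J$. Thus Φ decreases strictly and $J<|S|\le U^{2k}$. By Lemma 3, we may assume that ρ is tame.

We first bound $|g^j|$ from below for $j\le J-2$. Here $u^{j+1}\ne u^j$, since otherwise the algorithm would stop at index $j+1$. With $s=s(u^j,y^{j+1})$, the vector
$$\big(\log(s_i/s_k)\big)_{i\le d}-r=z(y^{j+1})-z(y^j)$$
therefore has an entry of absolute value at least $U^{-4}/2$. If $|g^j|\le\min_i\rho_i/(2k)$, each entry has absolute value at most $4k|g^j|/\min_i\rho_i$. In all cases, $|g^j|\ge U^{-15k-4}/(8k)$.

The indices $j\le J-2$ thus fall into $O(L)$ fixed classes of the form $\delta<|g^j|\le2\delta$, with $\delta\le1$ a power of 2. Consider one class. By Lemma 4, the center of the δ-cell containing $u^j$ has residual at most $4\delta+2k\delta$, so this cell is critical.

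Suppose that $n$ indices of the class have their points $u^j$ in the same δ-cell. Let $i$ be the first and $j$ the last. By (4), and by (2) at $u^j$,
$$(n-1)\delta^2/2\le F(u^i)-F(u^j)\le2\sqrt d\,\delta^2+d\delta^2/4 .$$
Hence $n=O(1)$. Lemma 5 now bounds the expected size of each class by $O((L/\sigma)^d)$. □

### 3.2 | Finding all solutions

To list $S_\rho$, we subdivide cells and discard those with a large residual. Estimating each residual from scratch by a cutting-plane method would cost an additional factor $L$. We avoid this by passing an ellipsoid from each cell to its children.

For $\eta>0$, define the convex body
$$K(c,\eta)=\{u:G_c(u)\ge M(c)-\eta\}.$$

**Lemma 8**

*(a) $K(c,\eta)$ lies within distance $2\sqrt\eta$ of $p(c)$.*

*(b) For $\lambda\ge1$, we have $K(c,\lambda\eta)-p(c)\subseteq\lambda\,(K(c,\eta)-p(c))$.*

*(c) If $|c-c'|\le\sqrt{d\eta}$, then $K(c,\eta)\subseteq K(c',8d\eta)$.*

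**Proof** Part (a) follows from (3), and (b) from concavity. For (c), let $u\in K(c,\eta)$ and $p'=p(c')$. By (a) and Lemma 4,
$$G_{c'}(p')-G_{c'}(u)=G_c(p')-G_c(u)+2(c'-c)\cdot(p'-u)\le\eta+2\sqrt{d\eta}\,\big(\tfrac43\sqrt{d\eta}+2\sqrt\eta\big)\le8d\eta .\qquad\square$$

We use the shallow-cut lemma [9, Section 3.3], which is immediate for $d=1$. It states that there is $\beta=\beta(d)<1$ with the following property. Let $E\subset\mathbb R^d$ be an ellipsoid with center $q$, and let $H$ be a half-space whose boundary meets $q+(E-q)/(d+1)$. Then $E\cap H$ lies in an explicitly given ellipsoid of volume at most $\beta\operatorname{vol}E$.

**Lemma 9** *Given $c$, η and an ellipsoid $E_0\supseteq K:=K(c,\eta)$, one can find with $O(1+\log(\operatorname{vol}E_0/\operatorname{vol}K))$ calls an ellipsoid $E$ with center $q$ such that*
$$K\subseteq E,\qquad\operatorname{vol}E=O(\operatorname{vol}K),\qquad|q-p(c)|\le2k\sqrt\eta .$$
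*The constant in the volume bound does not depend on $E_0$.*

**Proof** By (2), a call at $x$ yields both $G_c(x)$ and the supergradient $n_x=g-2(x-c)$ of $G_c$. Let $E\supseteq K$ be the current ellipsoid, with center $q$ and principal semi-axes $v_1,\dots,v_d$. Make calls at the $2d+1$ test points $q$ and $q\pm v_j/k$.

Suppose that two of the values differ by more than η, and let $x$ be a test point of smallest value. Then $G_c(x)<M(c)-\eta$. Hence $n_x\ne0$ and $K\subseteq\{u:n_x\cdot(u-x)\ge0\}$. Apply the shallow-cut lemma and repeat. The volume never falls below $\operatorname{vol}K$, which bounds the number of rounds.

Otherwise, return $E$. The supergradient inequality at $q$ gives $|n_q\cdot v_j|\le k\eta$ for all $j$. Since $p(c)\in E$, it follows that $M(c)\le G_c(q)+k\sqrt d\,\eta$. As $k\sqrt d+1\le k^2$, all test points lie in $K(c,k^2\eta)$. Their convex hull has volume $\Omega(\operatorname{vol}E)$. Lemma 8(b) gives the volume bound, and Lemma 8(a) gives the bound on $|q-p(c)|$. □

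**Algorithm 2**
**Input:** $U$ and a generic ρ. **Output:** The set $S_\rho$.

1. Start with the 1-cells meeting $r+[-2L,2L]^d$. Give each of them, as $E_0$, the ball of radius 6 around its center.
2. For each current δ-cell with center $c$, apply Lemma 9 with $\eta=\delta^2$ to obtain $E$ and $q$. Keep the cell if $|q-c|\le4k\delta$.
3. If $\delta>\delta_*$, replace each kept cell by its children, give them $E_0=q+4d(E-q)$, and go to step 2.
4. For each kept cell containing a point $u\in r-Z$, make a call at $u$. Output the answer $y$ if $u_y=u$.

**Theorem 10** *For every instance and generic ρ, Algorithm 2 outputs $S_\rho$. It makes $O(L(L/\sigma)^{k-1})$ calls in expectation.*

**Proof** We first show that every application of Lemma 9 is valid and costs $O(1)$ calls.

For a 1-cell, $\operatorname{res}(c)\le4$ by Lemma 4, so $K(c,1)\subseteq E_0$ by Lemma 8(a). The function $G_c$ is $O(1)$-Lipschitz on $E_0$. Hence $K(c,1)$ contains a ball of constant radius around $p(c)$.

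Now consider a δ-cell with center $c$. Let its parent have center $c'$ and ellipsoid $E'$ with center $q'$, and put $p'=p(c')$. We have $|c-c'|\le\sqrt d\,\delta$ and $p'\in K(c',4\delta^2)\subseteq E'$. By Lemma 8,
$$K(c,\delta^2)\subseteq K(c',8d\delta^2)\subseteq p'+2d(E'-p')\subseteq q'+4d(E'-q')=E_0 .$$
Conversely, $K(c',4\delta^2)\subseteq K(c,32d\delta^2)$ by Lemma 8(c). Lemma 9 for the parent and Lemma 8(b) therefore give
$$\operatorname{vol}E_0=O\big(\operatorname{vol}K(c',4\delta^2)\big)=O\big(\operatorname{vol}K(c,\delta^2)\big).$$
The constants do not accumulate over the levels, because the guarantee of Lemma 9 is independent of its input ellipsoid.

Next, let $y\in S_\rho$. A δ-cell containing $u_y$ has $\operatorname{res}(c)\le2k\delta$. Hence $|q-c|\le4k\delta$ and the cell is kept. Step 4 thus makes a call at $u_y$, where $y$ is the only optimal point because ρ is generic. Conversely, every output belongs to $S_\rho$ by Lemma 1(b).

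Finally, every kept cell has $\operatorname{res}(c)\le4k\delta+2k\delta$, so it is critical. There are $O(L^d)$ initial cells and $O(L)$ levels, and every other examined cell is a child of a kept cell. The total number of cells is always $O((L/\delta_*)^d)=O(U^{5k})$. Lemmas 3 and 5 complete the proof. □

### 3.3 | Minimizing the weighted product

Scanning $S_\rho$ gives a minimizer of the weighted product. We can halve the exponent of $L/\sigma$ by using the monotone dependence of the global minimizers of $F$ on ρ.

Let $F^*=\min F$. A δ-cell with center $c$ is *nearly optimal* if $F(c)\le F^*+2d\delta^2$.

**Lemma 11** *For every δ, the expected number of nearly optimal δ-cells in $W$ is $O((L/\sigma)^{d/2})$.*

**Proof** At the center $c$ of such a cell, (2) with $h=-2g$ gives $F^*\le F(c)-|g|^2$. Hence $|g|\le\sqrt{2d}\,\delta$. Applying (2) again shows that $F\le F^*+\varepsilon$ on the whole cell, where $\varepsilon=3d\delta^2$.

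Write $F_\rho$ to show the dependence on ρ. Let $\mathcal N$ be the set of pairs $(u,\rho)$ such that $u\in W$, ρ is in the support of the distribution, and $F_\rho(u)\le F_\rho^*+\varepsilon$. For two such pairs, add the inequalities $F_\rho(u)\le F_\rho(u')+\varepsilon$ and $F_{\rho'}(u')\le F_{\rho'}(u)+\varepsilon$. This gives
$$(\rho-\rho')\cdot(u-u')\ge-2\varepsilon .\tag{5}$$

Put $\lambda=L/\sigma$ and substitute $a=u+\lambda\rho$. Since ρ ranges in a cube of side σ, the point $a$ ranges in a fixed box of side $O(L)$. By (5), two pairs of $\mathcal N$ with the same $a$ satisfy $\lambda|\rho-\rho'|^2\le2\varepsilon$. Fubini's theorem and (1) yield
$$\mathbb E\operatorname{vol}\{u:(u,\rho)\in\mathcal N\}=O\Big(L^d\big(\sqrt{\varepsilon/\lambda}\,/\sigma\big)^d\Big)=O\big(\delta^d(L/\sigma)^{d/2}\big).$$
Divide by the cell volume $\delta^d$. □

**Algorithm 3**
**Input:** $U$ and a generic ρ. **Output:** A minimizer of $\prod_iy_i^{\rho_i}$ over $S$.

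1. Let δ be the power of 2 in $[L,2L)$. Start with the δ-cells meeting $r+[-2L,2L]^d$.
2. Evaluate $F$ at the centers of the current cells. Keep the cells whose value exceeds the smallest of these values by at most $d\delta^2$.
3. If $\delta>\delta_*$, replace the kept cells by their children, halve δ, and go to step 2.
4. Perform step 4 of Algorithm 2, and return an output with the smallest Φ.

**Theorem 12** *For every instance and generic ρ, Algorithm 3 minimizes the weighted product. It makes $O(L(L/\sigma)^{(k-1)/2})$ calls in expectation. Both claims remain true if step 2 evaluates $F$ with additive error at most $\delta^2/4$.*

**Proof** Let $y^*$ minimize Φ. By (2) with $g=0$, the center of the δ-cell containing $u_{y^*}$ has value at most $F^*+d\delta^2/16$. Since $d/16+1/2\le d$, this cell is kept at every level, even with the allowed errors. Step 4 therefore finds $y^*$.

Comparison with this cell shows that every kept center has value at most $F^*+(d/16+1/2+d)\delta^2$. Thus all kept cells are nearly optimal. There are $O(1)$ initial cells, $O(L)$ levels, and always $O(U^{5k})$ cells in total. Apply Lemmas 3 and 11. □

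**Corollary 13** *Fix $k$. Consider a class of instances for which a bound $U$ can be computed, and weighted sums with rational weights can be minimized, in polynomial time. Suppose that the binary digits of ρ can be read on demand. Then a Turing machine minimizes $\prod_iy_i^{\rho_i}$ exactly on every instance, in expected time polynomial in the input size and $1/\sigma$.*

The proof is in the Appendix. The corollary covers paths, spanning trees, assignments and cuts with positive integer costs. It also covers $k$ positive rational linear functions on any rational polytope given by inequalities. There we take for $S$ the images of the vertices, since the concave function Φ attains its minimum at a vertex.

## 4 | LOWER BOUNDS

In this section, $\bar\rho=(1/k,\dots,1/k)$, $U$ is sufficiently large in terms of $k$, and $U^{-1/10}\le\sigma\le1$. Algorithms may be randomized. We require only that, for each instance, each tie-breaking rule and almost every ρ, they succeed with probability at least $2/3$.

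### 4.1 | Construction of the instances

Put $\tau=U^{-1/3}$ and $A=[-L/16,L/16]^d$. For $\kappa\in\{0,\sigma/L\}$, define the convex function
$$b(u)=\frac L2+\frac1\kappa\log\Big(\frac1k\sum_{i=1}^ke^{\kappa u_i}\Big),$$
which is read as $L/2+\bar\rho\cdot u$ when $\kappa=0$. Its gradient $\pi(a)$ is the probability vector proportional to $(e^{\kappa a_i})_i$. On $A$, all its entries are at least $1/(2k)$.

For $a\in A$ and $0\le\theta\le1$, let
$$t_i(a)=\pi_i(a)\,e^{b(a)-a_i},\qquad y_i(a,\theta)=\big\lceil e^{-\theta}t_i(a)\big\rceil\qquad(1\le i\le k).$$
Then $U^{3/8}/(2k)\le t_i(a)\le U^{5/8}$. Hence $y(a,\theta)\in\{1,\dots,U\}^k$, and rounding multiplies each entry by a factor in $[1,e^\tau]$.

**Lemma 14** *There is a constant $c_0\in(0,1]$ such that, for all $u\in\mathbb R^d$,*
$$c_0\min\{|u-a|^2,1\}-\theta\ \le\ f_{y(a,\theta)}(u)-b(u)\ \le\ |u-a|^2/4-\theta+\tau .\tag{6}$$

**Proof** Write $h=u-a$ and $\pi=\pi(a)$. Then $f_{t(a)}(u)=b(a)+\log\sum_i\pi_ie^{h_i}$. As in Lemma 1(a), this is at most $b(a)+\pi\cdot h+|h|^2/4$, and hence at most $b(u)+|h|^2/4$ by convexity.

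Let $X$ take the value $e^{h_i/2}$ with probability $\pi_i$. The number $e^{b(u)-b(a)}$ is the π-weighted power mean of the $e^{h_i}$ with exponent $\kappa\le1/2$. It is therefore at most $(\mathbb EX)^2$, and
$$f_{t(a)}(u)-b(u)\ge\log\Big(1+\frac{\operatorname{Var}X}{(\mathbb EX)^2}\Big)\ge\log\Big(1+\frac{(1-e^{-\|h\|_\infty/2})^2}{4k^2}\Big).$$
The last step uses $\operatorname{Var}X\ge(\max X-\min X)^2/(4k^2)$, $\mathbb EX\le\max X$ and $h_k=0$. The right-hand side is at least $c_0\min\{|h|^2,1\}$. Scaling and rounding add a term in $[-\theta,-\theta+\tau]$. □

Our base instance is $S^\kappa=\{y(a,0):a\in A\}$. By (6), its function $f$ satisfies
$$f\ge b\ \text{ on }\mathbb R^d,\qquad f\le b+\tau\ \text{ on }A.\tag{7}$$

Suppose that $2\tau\le\theta\le c_0/2$ and that the closed ball with center $a$ and radius $\sqrt{2\theta/c_0}$ lies in $A$. We then call $y(a,\theta)$ a *hidden point*, and this ball its *window*.

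**Lemma 15** *No hidden point belongs to $S^\kappa$. For almost every ρ, the following holds. Suppose that there are $N$ hidden points with disjoint windows, and that for each such point $y$, every correct answer for $S^\kappa\cup\{y\}$ contains $y$. Then the algorithm makes at least $N/3$ calls in expectation on $S^\kappa$.*

**Proof** Let $y=y(a,\theta)$ be hidden. Say that a weight vector *reveals* $y$ if it gives $y$ a strictly smaller weighted sum than every point of $S^\kappa$. The revealing weights form a convex cone.

By (6) and (7), $f_y(a)<f(a)$. Thus the weights at $a$ reveal $y$, and $y\notin S^\kappa$. On the boundary of the window, $f_y\ge b+\theta\ge f$, so no weights there reveal $y$. By convexity, every revealing weight vector is positive and has its logarithmic coordinates $u$ in the window. In particular, one call reveals at most one of the $N$ points.

Fix a solver for $S^\kappa$. Let the solver for $S^\kappa\cup\{y\}$ give the same answers unless $y$ is revealed. There are finitely many such solvers, so the success guarantee holds for all of them at almost every ρ. With the same random choices, the runs on the two instances agree until $y$ is revealed. The instances have no correct answer in common, so this must happen with probability at least $1/3$. Sum over the $N$ points. □

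### 4.2 | Optimality of the bounds

**Theorem 16** *Under the assumptions of this section, each of the following holds for some instance in $\{1,\dots,U\}^k$.*

*(a) $\mathbb E|S_\rho|=\Omega((L/\sigma)^{k-1})$.*

*(b) Every algorithm listing $S_\rho$ makes $\Omega(L(L/\sigma)^{k-1})$ calls in expectation.*

*(c) For $k=2$, every algorithm finding the $P$-extreme solution makes $\Omega(L^2/\sigma)$ calls in expectation. The symmetric statement holds for $Q$.*

*(d) Every algorithm minimizing the weighted product makes $\Omega(L(L/\sigma)^{(k-1)/2})$ calls in expectation.*

**Proof** Put $\gamma=|\rho-\bar\rho|$. We consider only $\gamma\le c_1\sigma$, where $c_1>0$ is a sufficiently small constant. This ball lies in the support of ρ and has probability $\Omega(1)$. On it, $|r|=O(\gamma)$. For $\kappa=0$ we have $z(t(a))=-a$, so
$$\|u_y-a-r\|_\infty\le\tau\qquad\text{for }y=y(a,\theta).\tag{8}$$

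(a) Take $\kappa=0$ and $S=\{y(a,0):a\in A\cap\sigma\mathbb Z^d\}$. For $y=y(a,0)$, (8) gives $|u_y-a|\le\sqrt{c_0}\,\sigma/2$. Every other grid point $a'$ is at distance at least $\sigma/2$ from $u_y$. By (6) and $\tau=o(\sigma^2)$,
$$f_y(u_y)-b(u_y)\le c_0\sigma^2/16+\tau<c_0\sigma^2/4\le f_{y(a',0)}(u_y)-b(u_y).$$
Thus all $\Omega((L/\sigma)^d)$ points are distinct ρ-NF solutions.

(b) Take the instance $S^0$, and let $2\sqrt\tau\le\gamma\le c_1\sigma$. By (8), there is a constant $C\ge1$ such that $|u_y-a|\le C\gamma$ for every $y=y(a,\theta)$. Choose $\theta=C^2\gamma^2$, so that $4\tau\le\theta\le c_0/2$. Then
$$f_y(u_y)\le b(u_y)+\theta/4-\theta+\tau<f(u_y).$$
Hence $y$ is a ρ-NF solution of $S^0\cup\{y\}$.

The windows have radius $O(\gamma)$, so $A$ contains $\Omega((L/\gamma)^d)$ disjoint windows. By Lemma 15 and integration in polar coordinates, the expected number of calls is
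$$\Omega\Big(\sigma^{-d}\int_{2\sqrt\tau}^{c_1\sigma}(L/\gamma)^d\,\gamma^{d-1}\,d\gamma\Big)=\Omega\Big((L/\sigma)^d\log\frac{c_1\sigma}{2\sqrt\tau}\Big).$$
The logarithm is $\Omega(L)$, because $\sigma/\sqrt\tau\ge U^{1/15}$.

(c) Use the construction of (b), restricted to $\rho_1=1/2-\gamma$. Let $v=y(a,0)$ be a ρ-NF solution of $S^0$. If $u_v\in A$, then (7) and (2) give
$$2\gamma^2-\tau\le F(u_v+2\gamma)-F(u_v)\le\gamma^2,$$
which contradicts $\gamma^2\ge4\tau$. Moreover, $r\le-4\gamma<-\tau$, so $u_v<a$ by (8). Therefore $u_v$ lies to the left of $A$.

A hidden point $y$ from (b) is revealed at $u_y$, so $u_y\in A$. Every other ρ-NF solution of $S^0\cup\{y\}$ is also one of $S^0$. Thus $y$ has the largest $u_y$, and hence the smallest ratio $P/Q$, among the ρ-NF solutions. Since these are Pareto-optimal, $y$ is the $P$-extreme solution. The computation in (b) applies with half of the probability.

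(d) Take $S^\kappa$ with $\kappa=\sigma/L$. For small $c_1$, the point $a^*=r/\kappa$ satisfies $\|a^*\|_\infty\le L/32$. Since $\pi(a^*)=\rho$, it minimizes $b(u)-\rho\cdot u$. Let $m$ be the minimum value. By (7) and Lemma 1(c), $\Phi\ge m$ on $S^\kappa$. The Hessian of $b$ is at most $(\kappa/2)I$, so
$$b(a)-\rho\cdot a\le m+\kappa|a-a^*|^2/4 .$$

Let $R$ be a power of 2 with $\sqrt{2\tau/\kappa}\le R\le1$, and put $\theta=\kappa R^2$. Then $2\tau\le\theta\le c_0/2$. For $|a-a^*|\le R$ and $y=y(a,\theta)$, Lemma 1(c) and (6) give
$$\Phi(y)\le f_y(a)-\rho\cdot a\le m+\theta/4-\theta+\tau<m .$$
Thus $y$ is the unique minimizer in $S^\kappa\cup\{y\}$.

The window has radius $R\sqrt{2\kappa/c_0}\le R/8$. The shell $R/2<|u-a^*|<R$ lies in $A$ and contains $\Omega(\kappa^{-d/2})$ disjoint windows. There are $\Omega(L)$ values of $R$, and their shells are disjoint. Lemma 15 gives $\Omega(L\kappa^{-d/2})$ calls on an event of constant probability. □

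**Remark 1** Taking $\sigma=U^{-1/10}$ shows that all four quantities can be $U^{\Omega(1)}$ for individual values of ρ. No bound polynomial in $\log U$ can therefore hold for every ρ.

## 5 | CONCLUSION

We have shown that, for a fixed number of objectives, no instance can have many ρ-NF solutions, or require many weighted sums, for a large share of the importance vectors. For uniformly random ρ, the expected number of solutions on the worst instance is $\Theta(\log^{k-1}U)$. Listing them takes $\Theta(\log^kU)$ weighted sums, and minimizing the weighted product takes $\Theta(\log^{(k+1)/2}U)$. For two objectives, the algorithms of [18] need $\Theta(\log^2U)$ expected iterations on the worst instance, and no weighted-sum algorithm for the extreme solutions does better.

Two questions remain. We have not proved that Theorem 7 is tight for $k\ge3$. We have also not determined the cost of finding one arbitrary ρ-NF solution in this model, for which Theorem 12 gives an upper bound.

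## APPENDIX

### Appendix 1: Proof of Corollary 13

We first bound the precision that Algorithm 3 needs. Let $\mathcal A$ consist of the vectors
$$\big(\log(y_i/y_i')\big)_{i\le k}\qquad\text{and}\qquad\big((y_i-y_i')e^{-z_i}\big)_{i\le k},$$
where $y\ne y'$ are $U$-bounded, $z\in Z$ and $z_k=0$. There are $U^{O(1)}$ such vectors, each of norm at least $U^{-O(1)}$. Put $\mu=\min_{a\in\mathcal A}|\sum_ia_i\rho_i|$. The unit vectors belong to $\mathcal A$, so $\mu\le\min_i\rho_i$.

If $\max_ia_i-\min_ia_i\ge\|a\|_\infty/2$, then the condition $|\sum_ia_i\rho_i|\le t$ confines ρ to a slab of width $O(t/\|a\|_\infty)$. Otherwise, $|\sum_ia_i\rho_i|\ge\|a\|_\infty/2$ for all ρ. A union bound gives
$$\Pr[\mu\le t]\le U^{O(1)}\,t/\sigma .\tag{9}$$

Each operation of Algorithm 3 can be performed with $O(L+\log(1/\mu))$ bits of precision.

- **Step 1.** An approximation of $r$ suffices, since $O(1)$ additional adjacent cells do not affect the analysis.
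- **Step 2.** Rational weights with relative error a small multiple of $\delta^2$ give $F(c)$ within the error allowed by Theorem 12.
- **Step 4, candidates.** Continued fractions find the only possible $z\in Z$ for a slightly enlarged cell. Additional candidates are harmless, and the test $z(y)=z$ compares rational numbers.
- **Step 4, calls.** Shrink a rational box around $(\rho_ie^{-z_i})_i$ until the solver returns the same point at all $2^k$ corners. That point is optimal throughout the box. This happens within the stated precision, because distinct points have weighted sums differing by at least μ.
- **Step 4, comparison.** The values of Φ at distinct points also differ by at least μ, so they can be compared with increasing precision.

Let $n$ be the input size. The time per cell is polynomial in $n$ and $\log(1/\mu)$. By (9), there is $\mu_0=\sigma U^{-O(1)}$ such that $\Pr[\mu\le2^{-j}\mu_0]\le2^{-j}U^{-5k}$ for all $j\ge0$.

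On the event $\mu>\mu_0$, the cell count in the proof of Theorem 12 bounds the contribution to the expected time by a polynomial in $n$ and $1/\sigma$. There are always $O(U^{5k})$ cells, so the complementary event contributes at most
$$\sum_{j\ge0}2^{-j}\operatorname{poly}\big(n,\log(1/\sigma),j\big),$$
which is also polynomial. □
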